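\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assum}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\win}{w_{\mathrm{in}}}
\newcommand{\wout}{w_{\mathrm{out}}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Tight Gradient Ascent Complexity of Finding Approximate Local Minimax Points in Nonconvex-Strongly-Concave Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cubic regularization algorithms for nonconvex-strongly-concave minimax optimization often pair a second-order update of $x$ with many gradient ascent steps on $y$. We determine how many ascent steps are necessary when the update of $x$ is arbitrary and may use all derivatives of the objective at the visited values of $y$. Consider objectives with Lipschitz gradient and Hessian in unrestricted dimension, with large condition number $\kappa$ and gradient accuracy $\epsilon$ below a threshold that is polynomial in the problem parameters. For plain gradient ascent, with step sizes at most twice the inverse smoothness constant, the optimal number of ascent steps is
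\[
\Theta\Big(\kappa^{3/4}\epsilon^{-3/2}\Big(\sqrt\kappa+\frac{\kappa}{\ln(1/\epsilon)}\Big)\Big).
\]
With arbitrary momentum it is $\Theta(\kappa^{5/4}\epsilon^{-3/2})$. No logarithmic factors are hidden. The lower bounds hold for randomized algorithms in these two classes, and the upper bounds are deterministic and give second-order stationarity. The logarithm appears in the denominator because the min-player can accelerate a max-player who uses a constant step size, by overshooting according to a Chebyshev schedule.
\end{abstract}

\section{Introduction}

Sequential zero-sum games, such as those in adversarial training, lead to the problem
\begin{align}
\min_{x\in\RR^m}\max_{y\in\RR^n}~f(x,y). \tag{P}
\end{align}
We study the case where $f$ is smooth, possibly nonconvex in $x$, and strongly concave in $y$ with condition number $\kappa$. A stationary point of the envelope $\Phi(x):=\max_y f(x,y)$ with positive definite Hessian then gives a local minimax point \cite{jin}. The usual algorithmic target is therefore an approximate second-order stationary point of $\Phi$.

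Chen, Hu, Li, Wang and Zhou \cite{chen} reach this target with Cubic-LocalMinimax, which treats the two players very differently. The min-player uses Hessians and solves a cubic subproblem, while the max-player only runs gradient ascent with a constant step size. They count the ascent steps separately and use an adaptive accuracy rule to save on them. To reach $\|\nabla\Phi\|\le\epsilon$, their bound is $\widetilde\cO(\kappa^{5/2}\epsilon^{-3/2})$ ascent steps.\footnote{Our $\epsilon$ is the square of the $\epsilon$ in the theorems of \cite{chen}. Informal bounds suppress the Lipschitz constants and the initial gap.} With Nesterov's momentum it becomes $\widetilde\cO(\kappa^{2}\epsilon^{-3/2})$, as in \cite{luo}.

The second-order oracle complexity of (P) was recently shown to be $\widetilde\Theta(\kappa^{3/4}\epsilon^{-3/2})$ for small $\epsilon$ \cite{ecrn,fullhess}. However, the optimal methods apply Newton-type steps to $y$. Their rates do not determine the cost of the design of \cite{chen}, and such steps are unavailable when the max-player is a separate agent that learns by gradient ascent. This leaves the following question.

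\begin{itemize}[leftmargin=*]
\item {\bf Q:} {\em If the max-player moves only by gradient ascent, how many ascent steps does the best possible min-player need? How much does momentum save?}
\end{itemize}

\subsection{Our Contributions}

We answer both parts up to absolute constants, for large $\kappa$, small $\epsilon$ and unrestricted dimension. Corollary~\ref{cor} gives the exact range, and Table~\ref{tab} compares the results with earlier work.

\textbf{Lower bounds.} With plain gradient ascent, every randomized min-player needs $\Omega\big(\kappa^{3/4}\epsilon^{-3/2}(\sqrt\kappa+\kappa/\ln(1/\epsilon))\big)$ ascent steps. If $y$ may be any linear combination of past ascent directions, $\Omega(\kappa^{5/4}\epsilon^{-3/2})$ steps are still needed (Theorem~\ref{thm:lower}). These bounds already hold for first-order stationarity, and they exceed the oracle lower bound of \cite{ecrn,fullhess} by a factor of at least order $\sqrt\kappa$.

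\textbf{Acceleration without momentum.} Gradient ascent on a fixed objective can take order $\kappa$ steps to halve its error, so order $\kappa$ steps per outer iteration may seem unavoidable. We show that $\cO(\sqrt\kappa+\kappa/\ln(1/\epsilon))$ steps suffice on average (Theorem~\ref{thm:upper}). The max-player runs uninterrupted gradient ascent with a constant step size, and the whole gain comes from the points that the min-player presents. When $\ln(1/\epsilon)\gtrsim\sqrt\kappa$, momentum saves only a constant factor.

\begin{table}[ht]
\centering
\caption{Complexity for small $\epsilon$, by the update of the max-player. The first row counts second-order oracle calls, and the other rows count ascent steps.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Update of $y$ & Reference & Complexity\\
\midrule
Unrestricted & \cite{ecrn,fullhess} & $\widetilde\Theta(\kappa^{3/4}\epsilon^{-3/2})$\\
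\midrule
Ascent with momentum & \cite{chen,luo} & $\widetilde\cO(\kappa^{2}\epsilon^{-3/2})$\\
 & Corollary~\ref{cor} & $\Theta(\kappa^{5/4}\epsilon^{-3/2})$\\
\midrule
Plain ascent & \cite{chen} & $\widetilde\cO(\kappa^{5/2}\epsilon^{-3/2})$\\
 & Corollary~\ref{cor} & $\Theta\big((\kappa^{5/4}+\kappa^{7/4}/\ln(1/\epsilon))\,\epsilon^{-3/2}\big)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Other Related Works}

\textbf{Second-order minimax algorithms:} The closest works are \cite{ecrn,fullhess}. They show that the relevant sensitivity of the maximizer to $x$ is $\sqrt\kappa$ rather than $\kappa$, which explains the factor $\kappa^{3/4}$. We use this insight in both of our bounds. With a first-order inner solver, one would expect their outer loops to cost $\sqrt\kappa$ or $\kappa$ steps per iteration, \emph{times} a logarithm. What is new here is the pair of lower bounds and the exact per-iteration cost. Follow-the-Ridge \cite{ridge} and the single-loop method of \cite{ma} use Hessians to update $y$, so they lie outside our classes. A leader that uses the total derivative against a gradient follower appears in \cite{fiez}. Our final phase adapts the conversion between stationarity notions in \cite{yang}.

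\textbf{Lower bound constructions:} We use a two-argument version of the chain function of Carmon, Duchi, Hinder and Sidford \cite{carmon}, together with their ideas of random directions and radial truncation. Dual paths of length $\sqrt\kappa$ come from the first-order lower bounds of \cite{zhang,li}. In those works the path is traversed because of limited information. Here the algorithm knows the path and the obstacle is moving $y$ along it, which for plain ascent can take much longer than the length of the path.

\textbf{Polynomial acceleration and control:} Chebyshev acceleration through step sizes goes back to \cite{young}. We place the Chebyshev coefficients in the opponent's moves instead. We also use the random walk expansion of monomials \cite{carne,sv} and the dyadic partial sums of \cite{fenwick}. The tradeoff behind both of our plain ascent bounds is a discrete analogue of the cost $e^{\Theta(1/t)}$ of controlling the heat equation in a short time $t$ \cite{seidman,guichal}. Steering a gradient learner is treated as a control problem in \cite{brown}, with regret as the objective.

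\section{Problem Formulation and Preliminaries}

We write $\nabla_1,\nabla_2$ for derivatives in $x$ and $y$, and $y^*(x):=\arg\max_y f(x,y)$. Algorithms start at the origin and know the constants below.

\begin{assum}\label{ass}
The function $f$ is twice differentiable and satisfies:
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item $\|\nabla^2 f\|\le L_1$, and $f(x,\cdot)$ is $\mu$-strongly concave for every $x$;
\item $\nabla^2 f$ is $L_2$-Lipschitz in the operator norm;
\item $\Phi$ has bounded sublevel sets, $\Phi(0)-\inf\Phi\le\Delta$, and $\|y^*(0)\|\le L_1/L_2$.
\end{enumerate}
\end{assum}

This is the setting of \cite{chen} with the initialization quantified. Their blockwise Hessian condition agrees with item 2 up to a factor of two. Let $\kappa:=L_1/\mu$. We use the following facts from \cite[Proposition 1]{chen}: $y^*$ is $\kappa$-Lipschitz, $\nabla\Phi(x)=\nabla_1f(x,y^*(x))$ is $L_1(1+\kappa)$-Lipschitz, and
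\begin{align}
\nabla^2\Phi(x)=\big[\nabla_{11}f-\nabla_{12}f(\nabla_{22}f)^{-1}\nabla_{21}f\big](x,y^*(x)). \label{eq:schur}
\end{align}

\begin{definition}
A point $x$ is an $\epsilon$-approximate local minimax point if
\[
\|\nabla\Phi(x)\|\le\epsilon\qquad\text{and}\qquad \nabla^2\Phi(x)\succeq-\sqrt{L_2\kappa^{3/2}\epsilon}\;I .
\]
\end{definition}

This is stronger than the criterion of \cite{chen}, whose curvature tolerance is $\sqrt{33L_2(1+\kappa)^3\epsilon}$. Like that criterion, it is a stationarity condition and does not assert closeness to an exact local minimax point. Throughout, we take $0<\epsilon\le\mu^2/L_2$ and set
\begin{align}
\cT:=\sqrt{L_2}\,\Delta\,\kappa^{3/4}\epsilon^{-3/2},\qquad \Lambda:=\ln\frac{L_1^2}{L_2\epsilon}\ \ge\ 2\ln\kappa . \label{eq:TL}
\end{align}
For larger $\epsilon$ the curvature condition of \cite{chen} holds everywhere, since $\nabla^2\Phi\succeq-L_1I$. From now on, asymptotic notation without a tilde hides only absolute constants.

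\begin{definition}[Ascent algorithms]\label{def:alg}
An ascent algorithm generates $y^0=0,y^1,\dots,y^N$. Once $y^l$ is formed, it observes $f$ and all existing derivatives of $f$, in both variables, on the whole slice $\RR^m\times\{y^l\}$. In one \emph{ascent step} it picks any $x^l\in\RR^m$, sets $g^l:=\nabla_2f(x^l,y^l)$, and picks coefficients that define $y^{l+1}$. It is a \emph{momentum} or a \emph{plain} algorithm if, respectively,
\begin{align*}
y^{l+1}&\in\operatorname{span}\{g^0,\dots,g^l\},\\
y^{l+1}&\in\operatorname{conv}\{y^j+\eta g^j:\ 0\le j\le l,\ 0\le\eta\le2/L_1\}.
\end{align*}
Finally it outputs a point $\widehat x\in\RR^m$. All choices are measurable functions of the observations and a random seed.
\end{definition}

Only ascent steps are charged. The plain class contains Cubic-LocalMinimax, its inexact version, and gradient descent-ascent with ascent step size at most $2/L_1$. It allows adaptive step sizes, averaging and restarts. The momentum class contains the plain class, and it also allows Nesterov's method and arbitrarily long steps.

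\section{Lower Bounds on the Number of Ascent Steps}\label{sec:lower}

The hard instance is a sequence of $K$ links. Link $i$ has a primal block $x_i\in\RR^d$, a hidden unit vector $u_i\in\RR^d$, and a dual block $Y_i\in\RR^{d\times3h}$ whose columns form a path. The min-player acts only on the first third of the path. The vector $u_{i+1}$ stays hidden until the last third has moved in direction $u_i$.

\subsection{The Hard Instance}

Let $\alpha\in(0,1)$ be a small absolute constant, let $\kappa$ be large, and put $h:=\lfloor\sqrt\kappa/24\rfloor$. Let $\mathcal L$ be the Laplacian of the path on $\{1,\dots,3h\}$, and define
\[
A:=\frac{L_1}{16}\mathcal L+2\mu I,\qquad \win:=\frac{\mathbf 1_{\{1,\dots,h\}}}{\sqrt h},\qquad \wout:=\frac{\mathbf 1_{\{2h+1,\dots,3h\}}}{\sqrt h},\qquad c:=A^{-1}\win .
\]
Set $\sigma:=\alpha\mu\,c^\top\win$ and $\theta:=c^\top\win/c^\top\wout$. Lemma~\ref{lem:path} shows that $\alpha/12\le\sigma\le\alpha/4$ and $0<\theta\le3$. Define two lengths $r,R>0$ and the number of links by
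\begin{align}
\alpha\sigma\sqrt\kappa L_2r^2=9\epsilon,\qquad R:=\frac{\kappa^{3/2}\mu}{L_2},\qquad K:=\Big\lfloor\frac{\Delta}{2\pi\alpha L_2r^3}\Big\rfloor. \label{eq:scales}
\end{align}

Fix a smooth $\chi:\RR\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$, and let $\psi(v):=\chi(\|v\|^2/R^2)\,v$ for $v\in\RR^d$. Then $\psi(v)=v$ for $\|v\|\le R$, $\|\psi\|\le2R$, and $\|D^j\psi\|=\cO(R^{1-j})$ for $j=1,2,3$, uniformly in $d$. This map limits the force that the min-player can exert.

Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Let $\Upsilon(t):=\frac\pi2+\arctan t$. For $p,q\in\RR^K$, with $q_0:=1$, put
\begin{align}
H(p,q):=\sum_{i=1}^K\big[\Psi(-q_{i-1})\Upsilon(-p_i)-\Psi(q_{i-1})\Upsilon(p_i)\big]. \label{eq:chain}
\end{align}
For $x=(x_1,\dots,x_K)$ and $y=(Y_1,\dots,Y_K)$, with the Frobenius norm on each $Y_i$, write
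\[
X_i:=\psi(\sqrt\kappa x_i),\quad \xi_i:=\frac{\sigma\langle u_i,X_i\rangle}{r},\quad p_i:=\frac{\langle u_i,\psi(Y_i\win)\rangle}{r},\quad q_i:=\frac{\theta\langle u_i,\psi(Y_i\wout)\rangle}{r}.
\]
The objective is
\begin{align}
f(x,y):={}&\sum_{i=1}^K\Big[\alpha\mu\langle X_i,\psi(Y_i\win)\rangle-\frac{\alpha\mu\sigma}{2}\|X_i\|^2-\frac12\tr(Y_iAY_i^\top)\Big]\nonumber\\
&+\frac{\alpha\sigma^2\kappa L_2r}{40}\|x\|^2+\alpha L_2r^3H(p,q). \label{eq:hard}
\end{align}

\begin{proposition}[Geometry]\label{prop:geom}
Fix $\alpha$ sufficiently small, and then let $\kappa$ exceed a sufficiently large absolute constant. Let $\epsilon\le\mu^2/L_2$ and $K\ge2$. For all $d$ and all unit vectors $u_i$, the function \eqref{eq:hard} satisfies Assumption~\ref{ass}. Moreover, $\|\nabla\Phi(x)\|>\epsilon$ whenever $|\xi_K(x)|<\frac12$.
\end{proposition}

\subsection{The Delay of Each Link}

With momentum, a signal advances by at most one column per step, so it needs $h$ steps to cross the middle third of the path. Plain ascent is a discrete heat flow. In $\tau$ steps, an input of size $R$ moves the far end by at most order $Re^{-h^2/(2\tau)}$. A displacement of order $r$ therefore takes order $h^2/\ln(R/r)$ steps.

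\begin{proposition}[Delay]\label{prop:delay}
In the setting of Proposition~\ref{prop:geom}, let $d$ be sufficiently large and let $u_1,\dots,u_K$ be independent and uniform on the unit sphere. Put $\tau:=h$ for a momentum algorithm and $\tau:=\max\{h,\lfloor h^2/(2\Lambda)\rfloor\}$ for a plain algorithm. If the algorithm takes $N<(K-1)\tau$ ascent steps, then $|\xi_K(\widehat x)|<\frac12$ with probability at least $9/10$.
\end{proposition}

\begin{theorem}[Lower bounds]\label{thm:lower}
There are absolute constants $c_0,c_1>0$ with the following property. Let $\kappa\ge c_1$, $0<\epsilon\le\mu^2/L_2$ and $\cT\ge c_1$. Consider a possibly randomized algorithm, defined in all dimensions, that is either
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item a momentum algorithm with at most $c_0\cT\sqrt\kappa$ ascent steps, or
\item a plain algorithm with at most $c_0\cT(\sqrt\kappa+\kappa/\Lambda)$ ascent steps.
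\end{enumerate}
Then there is a $C^\infty$ function satisfying Assumption~\ref{ass} on which $\|\nabla\Phi(\widehat x)\|>\epsilon$ with probability at least $9/10$.
\end{theorem}

\textbf{Remark 1:} Take $\epsilon$ polynomially small in $\kappa$. Theorem~\ref{thm:lower} then rules out a uniform bound $\widetilde\cO(\kappa^a\epsilon^{-3/2})$ with $a<7/4$ for plain ascent, or with $a<5/4$ for momentum. No change to the cubic step or the accuracy rule of Cubic-LocalMinimax can pass these exponents.

\section{How Can the Min-Player Accelerate Gradient Ascent?}

The heat flow estimate leaves room for a min-player who overshoots by a factor $e^{\cO(k)}$ to save a factor $k$ in time. We now show that this is possible on every instance.

\subsection{A Steering Schedule}

For a quadratic $f$, holding $x$ fixed for $b$ ascent steps maps $y$ to $Wy+(I-W)y^*(x)$, where $W=(I+\nabla_{22}f/L_1)^b$. If $b\approx\kappa/k^2$, a Chebyshev polynomial of degree $k$ in $W$ removes a constant fraction of the error caused by one move of $x$. This takes about $\kappa/k$ steps.

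The difficulty is the remaining error. It need not lie in a direction that $x$ can push, and it takes about $k$ outer iterations to decay unaided, so it accumulates. Making every correction accurate to $1/k$ would lose logarithmic factors. We instead revisit earlier moves on a dyadic schedule, in which the more accurate corrections occur less often.

Let $\nu(t)$ be the largest $j$ such that $2^j$ divides $t$, and define $n_0:=0$ and $n_t:=n_{t-1}+k(\nu(t)+1)^2$.

\begin{lemma}[Steering]\label{lem:steer}
For every integer $k\ge1$ we have $kt\le n_t\le6kt$. Moreover, there are explicit numbers $a_{l,i}$, for $0\le l<n_k$ and $1\le i\le k$, that depend only on $k$ and have the following properties.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item $|a_{l,i}|\le3\cdot9^k$, and $a_{l,i}=0$ whenever $l<n_{i-1}$.
\item Let $W$ be symmetric with $0\preceq W\preceq e^{-1/k^2}I$, and let $d_1,\dots,d_k$ have norm at most $1$. Then the recursion $v_0=0$, $v_{l+1}=Wv_l+(I-W)\sum_ia_{l,i}d_i$ satisfies
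\[
\|v_{n_t}-(d_1+\dots+d_t)\|\le13,\qquad t=1,\dots,k.
\]
\end{enumerate}
\end{lemma}

Item 1 makes the schedule causal: the $i$-th move is not used before round $i$.

\subsection{The Steered-LocalMinimax Algorithm}

From here on, except in Appendices~\ref{app:geom} and~\ref{app:delay}, we set
\begin{align}
r:=10^{-7}\sqrt{\frac{\epsilon}{L_2\sqrt\kappa}},\qquad k:=\min\Big\{\lfloor\sqrt\kappa\rfloor,\Big\lceil\frac{\Lambda}{60}\Big\rceil\Big\},\qquad b:=\Big\lceil\frac{\kappa}{k^2}\Big\rceil,\qquad \zeta:=\frac{L_2r^2}{L_1\kappa}. \label{eq:par}
\end{align}
Steering keeps $y$ only within $\cO(r)$ of $y^*(x)$, which is too coarse for $\nabla_1f$ to approximate $\nabla\Phi$. We therefore use the total derivative. At a point $(x,y)$ define
\begin{gather*}
C:=-\nabla_{22}f,\qquad J:=C^{-1}\nabla_{21}f,\qquad g:=\nabla_1f+J^\top\nabla_2f,\\
G:=\nabla_{11}f+J^\top CJ,\qquad M:=\kappa I+J^\top J .
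\end{gather*}
The outer step solves a trust region problem whose norm also limits the motion of the maximizer:
\begin{align}
\min_s~\phi(s):=g^\top s+\tfrac12s^\top Gs\qquad\text{subject to}\quad \|s\|_M:=\sqrt{s^\top Ms}\le r. \label{eq:tr}
\end{align}
By \cite{more}, a global solution has a multiplier $\lambda\ge0$ such that
\begin{align}
(G+\lambda M)s=-g,\qquad G+\lambda M\succeq0,\qquad \lambda(\|s\|_M-r)=0. \label{eq:kkt}
\end{align}
In Algorithm~\ref{alg}, to \emph{ascend at $x$} means to update $y\leftarrow y+\nabla_2f(x,y)/L_1$.

\begin{algorithm}[ht]
\caption{Steered-LocalMinimax}\label{alg}
\textbf{Warm start.} Set $x_0=0$. From $y=0$, ascend at $x_0$ for $\lceil\kappa\ln(L_1/(L_2r))\rceil$ steps to get $y_0$.

\smallskip
\textbf{For} $t=0,1,2,\dots$
\begin{enumerate}[itemsep=1pt,topsep=2pt]
\item Solve \eqref{eq:tr} at $(x_t,y_t)$ for $s_{t+1}$ and $\lambda$. Set $x_{t+1}=x_t+s_{t+1}$.
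\item If $\lambda\le10^6L_2r$, go to the final phase.
\item Obtain $y_{t+1}$ from $y_t$ as follows.

\emph{Plain version.} Write $t+1=t_0+j$ with $k\mid t_0$ and $1\le j\le k$. For $l=n_{j-1},\dots,n_j-1$, ascend $b$ times at $x_{t_0}+\sum_{i\le j}a_{l,i}s_{t_0+i}$.

\emph{Momentum version.} Run $\lceil4\sqrt\kappa\rceil$ steps of Nesterov's method for smooth convex functions on $-f(x_{t+1},\cdot)$.
\end{enumerate}
\textbf{Final phase.} Let $F(u,y):=f(u,y)+\frac32L_1\|u-x_{t+1}\|^2$, and let $u(y)$ be any point within $\zeta/\kappa$ of $\arg\min_uF(u,y)$. Starting from $y=y_t$, repeat $\lceil\kappa\ln(77r/\zeta)\rceil$ times: ascend at $u(y)$.

\smallskip
\textbf{Output:} $\widehat x=u(y)$.
\end{algorithm}

The function $F(\cdot,y)$ is strongly convex with condition number at most $2$, so gradient descent finds $u(y)$. Thus the algorithm uses only pointwise gradients and Hessians, rather than the full slices that Definition~\ref{def:alg} permits.

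\section{Convergence and Ascent Complexity}

The main step of the analysis shows that Lemma~\ref{lem:steer} survives the nonlinearity of $f$. The overshoot has size $e^{\cO(k)}r$, and the linearization error is harmless as long as $e^{\cO(k)}L_2r\le\mu$. This condition is what limits $k$ to order $\Lambda$.

\begin{proposition}[Tracking]\label{prop:track}
Let Assumption~\ref{ass} hold, with $\kappa\ge2$ and $0<\epsilon\le\mu^2/L_2$. In both versions of Algorithm~\ref{alg}, every pair $(x_t,y_t)$ satisfies $\|y_t-y^*(x_t)\|\le73r$.
\end{proposition}

\begin{theorem}[Upper bounds]\label{thm:upper}
Under the conditions of Proposition~\ref{prop:track}, Algorithm~\ref{alg} outputs an $\epsilon$-approximate local minimax point after $\cO(1+\cT)$ Hessian evaluations. The number of ascent steps is
\[
\cO\Big(\cT\Big(\sqrt\kappa+\frac\kappa\Lambda\Big)+\kappa\Lambda\Big)
\]
for the plain version, and $\cO(\cT\sqrt\kappa+\kappa\Lambda)$ for the momentum version.
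\end{theorem}

The additive term $\kappa\Lambda$ is dominated when $\cT\ge\sqrt\kappa\Lambda$. Theorems~\ref{thm:lower} and~\ref{thm:upper} then give the following.

\begin{corollary}[Tight ascent complexity]\label{cor}
Let $\kappa$ exceed a sufficiently large absolute constant, let $0<\epsilon\le\mu^2/L_2$, and suppose $\cT\ge\sqrt\kappa\Lambda$. Consider finding an $\epsilon$-approximate local minimax point with probability at least $1/2$, under Assumption~\ref{ass} and in all dimensions. The optimal worst-case number of ascent steps is $\Theta\big(\cT(\sqrt\kappa+\kappa/\Lambda)\big)$ for plain algorithms and $\Theta(\cT\sqrt\kappa)$ for momentum algorithms.
\end{corollary}

\textbf{Remark 2:} In this range, momentum saves a factor $\Theta(1+\sqrt\kappa/\Lambda)$. Allowing Newton steps on $y$ saves a further factor $\sqrt\kappa$ in the number of updates of $y$, up to logarithms, by \cite[Theorem 11]{ecrn}.

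\textbf{Remark 3:} The numerical constants were chosen to make the proofs easy to check, and they are very large. Theorem~\ref{thm:upper} is a complexity statement for exact derivatives. We do not claim a practical speedup.

\section{Conclusion}

For large condition numbers and small $\epsilon$, we determined the dimension-free number of gradient ascent steps needed to find an approximate local minimax point, with and without momentum. The exponents $5/2$ and $2$ of $\kappa$ in \cite{chen} can be lowered to $7/4$ and $5/4$, and no further in a uniform bound. For plain ascent, the optimal cost per outer iteration decreases as the accuracy increases, until it reaches the accelerated rate. We leave open whether steering helps when the max-player uses stochastic gradients.

\appendix

\section{Supporting Lemmas}

The first lemma concerns the path in Section~\ref{sec:lower}.

\begin{lemma}\label{lem:path}
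Let $\kappa\ge576$. Then $2\mu I\preceq A\preceq\frac{L_1}{2}I$. For $0\le\eta\le2/L_1$, the matrix $I-\eta A$ has nonnegative entries and row sums at most $1$. Both $c^\top\win$ and $c^\top\wout$ lie in $[\frac1{12\mu},\frac1{4\mu}]$.
\end{lemma}

\begin{proof}
The first two claims follow from $0\preceq\mathcal L\preceq4I$, $\mathcal L\mathbf 1=0$, and the nonpositivity of the off-diagonal entries of $\mathcal L$. The Neumann series $A^{-1}=L_1^{-1}\sum_{j\ge0}(I-A/L_1)^j$ then shows that $c\ge0$.

Summing all rows of $Ac=\win$ gives $2\mu\sum_jc_j=\sqrt h$, so the entries of $c$ have mean $\bar c=1/(6\mu\sqrt h)$. Summing the first $j<3h$ rows gives
\[
\frac{L_1}{16}(c_j-c_{j+1})=\sum_{i\le j}(\win)_i-2\mu\sum_{i\le j}c_i\in[-\sqrt h,\sqrt h].
\]
Hence any two entries differ by at most $48h^{3/2}/L_1\le\bar c/2$, where we used $576h^2\le\kappa$. All entries thus lie in $[\bar c/2,3\bar c/2]$, which gives the last claim.
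\end{proof}

The next two lemmas concern Algorithm~\ref{alg} and assume the conditions of Proposition~\ref{prop:track}. By \eqref{eq:TL} and \eqref{eq:par}, $\mu/(L_2r)=10^7e^{\Lambda/2}\kappa^{-3/4}\ge10^7e^{\Lambda/8}$. Also $729^k\le729e^{\Lambda/8}$, because $k\le1+\Lambda/60$ and $\ln729<7$. Therefore
\begin{align}
L_2r\le10^{-7}\mu,\qquad 13\cdot729^kL_2r\le\mu. \label{eq:small}
\end{align}

\begin{lemma}[Accuracy of the model]\label{lem:model}
Form \eqref{eq:tr} at $z=(x,y)$, where $\|y-y^*(x)\|\le73r$. Let $v(s):=C^{-1}\nabla_2f(z)+Js$. If $\|s\|_M\le r$, then $\|(s,v(s))\|\le75r$,
\[
\|y^*(x+s)-y^*(x)\|\le2r,\qquad\text{and}\qquad |\Phi(x+s)-\Phi(x)-\phi(s)|\le2\cdot10^5L_2r^3 .
\]
\end{lemma}

\begin{proof}
Expanding $\nabla_2f(x,y^*(x))=0$ around $z$ gives $\|v(0)\|\le73r+L_2(73r)^2/(2\mu)\le74r$. Since $\|(s,Js)\|\le\|s\|_M$, the first bound follows.

Let $Q(s,v)$ be the second-order Taylor polynomial of $f$ at $z$. The vector $v(s)$ maximizes $Q(s,\cdot)$, and $Q(s,v(s))-Q(0,v(0))=\phi(s)$. At $z_s:=z+(s,v(s))$, Taylor's theorem gives
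\[
|f(z_s)-Q(s,v(s))|\le\tfrac{75^3}{6}L_2r^3,\qquad\|\nabla_2f(z_s)\|\le\tfrac{75^2}{2}L_2r^2 .
\]
Strong concavity and \eqref{eq:small} now yield
\[
\|y+v(s)-y^*(x+s)\|\le\frac r2,\qquad 0\le\Phi(x+s)-f(z_s)\le\frac{\|\nabla_2f(z_s)\|^2}{2\mu}\le L_2r^3 .
\]
In particular, $|\Phi(x+s)-Q(s,v(s))|\le10^5L_2r^3$. Apply these bounds at $s$ and at $0$ to obtain the other two claims.
\end{proof}

A small multiplier does not by itself bound $\|\nabla\Phi\|$ by $\epsilon$, because $M$ can have eigenvalues of order $\kappa^2$. The final phase corrects this with one proximal step.

\begin{lemma}[Final phase]\label{lem:final}
If the final phase starts at $(x_t,y_t)$ with $\|y_t-y^*(x_t)\|\le73r$, then its output is an $\epsilon$-approximate local minimax point.
\end{lemma}

\begin{proof}
Write $z=(x,y)=(x_t,y_t)$ and $s=s_{t+1}$, and keep the notation of Lemma~\ref{lem:model}. We have $\lambda\le10^6L_2r\le\mu/10$.

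\emph{Step 1: a nearly stationary pair.} Let $z^+=(x^+,y^+):=(x+s,\ y+v(s)+\lambda C^{-1}Js)$, so that $\|z^+-z\|\le76r$. By \eqref{eq:kkt}, $\nabla Q(s,v(s))=(g+Gs,0)=(-\lambda Ms,0)$. Since $\nabla_{12}f(z)=J^\top C$, it follows that $\nabla Q(z^+-z)=-\lambda(\kappa s,Js)$. Hence
\[
\Big(\frac{\|\nabla_1f(z^+)\|^2}{\kappa}+\|\nabla_2f(z^+)\|^2\Big)^{1/2}\le\lambda r+\frac{L_2}{2}(76r)^2\le\beta:=2\cdot10^6L_2r^2 .
\]

\emph{Step 2: the proximal point.} The function $F$ is $2L_1$-strongly convex in $u$ and $\mu$-strongly concave in $y$. Let $z^\circ=(x^\circ,y^\circ)$ be its saddle point, and put $D^2:=\kappa\|x^+-x^\circ\|^2+\|y^+-y^\circ\|^2$. Since $\nabla F(z^+)=\nabla f(z^+)$, strong monotonicity of $(\nabla_1F,-\nabla_2F)$ gives $\mu D^2\le\beta D$. Thus $D\le\beta/\mu\le r$ and $\|z^\circ-z\|\le77r$. Moreover, $y^\circ=y^*(x^\circ)$ and
\[
\|\nabla\Phi(x^\circ)\|=3L_1\|x^\circ-x^+\|\le3\sqrt\kappa\,\beta .
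\]

\emph{Step 3: convergence to it.} Implicit differentiation shows that $y\mapsto\arg\min_uF(u,y)$ is $\frac12$-Lipschitz. The function $\min_uF(u,\cdot)$ has maximizer $y^\circ$ and Hessian $\nabla_{22}f-\nabla_{21}f(\nabla_{11}f+3L_1I)^{-1}\nabla_{12}f$, whose eigenvalues lie in $[-\frac32L_1,-\mu]$. As $\kappa\ge2$, a gradient step of size $1/L_1$ on this function contracts the distance to $y^\circ$ by $1-1/\kappa$.

Each step of the final phase differs from such a step by at most $\zeta/\kappa$. So the last $y$ is within $2\zeta$ of $y^\circ$, and $\|\widehat x-x^\circ\|\le2\zeta$. Consequently
\[
\|\nabla\Phi(\widehat x)\|\le3\sqrt\kappa\,\beta+4L_1\kappa\zeta\le10^7\sqrt\kappa L_2r^2\le\epsilon .
\]
Also, $\widehat z:=(\widehat x,y^*(\widehat x))$ satisfies $\|\widehat z-z\|\le77r+2(1+\kappa)\zeta\le78r$.

\emph{Step 4: curvature.} Let $e$ be a unit vector, $\rho:=\|e\|_M^2=\kappa+\|Je\|^2$ and $\delta:=78L_2r\le\mu/2$. By \eqref{eq:schur}, and then by choosing $v=Je$,
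\[
e^\top\nabla^2\Phi(\widehat x)e=\max_v\,(e,v)^\top\nabla^2f(\widehat z)(e,v)\ge e^\top Ge-\delta\rho .
\]
We have $e^\top Ge\ge-L_1+\mu\|Je\|^2=\mu\rho-2L_1$, so the right side is nonnegative if $\rho\ge4\kappa$. If $\rho<4\kappa$, then by \eqref{eq:kkt} it is at least $-4\kappa(\lambda+\delta)\ge-10^7\kappa L_2r=-\sqrt{L_2\kappa^{3/2}\epsilon}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:geom}}\label{app:geom}

In this appendix and the next, $r$ is given by \eqref{eq:scales}, and the constants in $\cO(\cdot)$ do not depend on $\alpha$. The idea is that at the maximizer both ends of each path follow $x_i$, so that $\Phi$ behaves like a single chain in the variables $\xi_i$.

\begin{proof}
By \eqref{eq:scales} and $\epsilon\le\mu^2/L_2$, we have $(L_2r/\mu)^2\le108/(\alpha^2\sqrt\kappa)$. Also $(R/r)^2=\frac{\alpha\sigma}{9}\kappa^{3/2}e^\Lambda\le e^{2\Lambda}$. So for large $\kappa$,
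\begin{align}
L_2r\le\mu,\qquad \kappa^{3/2}\le R/r\le e^\Lambda. \label{eq:ratio}
\end{align}
We use three properties of \eqref{eq:chain}. First, $|H|\le\pi K$, and each summand has bounded derivatives of orders one to three. Second, all first partial derivatives of $H$ are nonpositive and $\cO(1)$. Third,
\begin{align}
|q_{j-1}|\ge1\ \text{ and }\ |p_j|\le2\quad\Longrightarrow\quad\partial_{p_j}H=-\frac1{1+p_j^2}\le-\frac15. \label{eq:push}
\end{align}

\emph{Regularity.} As functions of $(\sqrt\kappa x_i,Y_i)$, the first two terms in the bracket of \eqref{eq:hard} have second derivatives $\cO(\alpha\mu)$ and third derivatives $\cO(\alpha\mu/R)$. In the variables $(x_i,Y_i)$ these bounds become $\cO(\alpha L_1)$ and $\cO(\alpha\mu\kappa^{3/2}/R)=\cO(\alpha L_2)$, while the second derivative in $Y_i$ stays $\cO(\alpha\mu)$.

Since $r\le R$, the $j$-th derivatives of $p_i$ and $q_i$ are $\cO(r^{-j})$ for $j=1,2,3$. So each summand of $\alpha L_2r^3H$ has second derivative $\cO(\alpha L_2r)=\cO(\alpha\mu)$ and third derivative $\cO(\alpha L_2)$. The term in $\|x\|^2$ has Hessian $\cO(\alpha L_1)$.

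Each summand involves at most two consecutive links. Splitting into even and odd indices shows that the same operator norm bounds hold for the sums, independently of $K$. Together with $2\mu I\preceq A\preceq\frac{L_1}2I$, this proves items 1 and 2 of Assumption~\ref{ass} for small $\alpha$.

\emph{The envelope.} Let $\widetilde f$ be $f$ with $\psi(Y_i\win)$ and $\psi(Y_i\wout)$ replaced everywhere by $Y_i\win$ and $Y_i\wout$. It is also $\mu$-strongly concave in $y$. Substituting $Y_i=\alpha\mu X_ic^\top+Z_i$ and completing the square gives
\begin{align}
\widetilde f=\frac{\alpha\sigma^2\kappa L_2r}{40}\|x\|^2-\frac12\sum_i\tr(Z_iAZ_i^\top)+\alpha L_2r^3H(p,q), \label{eq:square}
\end{align}
where now $p_i=\xi_i+\langle u_i,Z_i\win\rangle/r$ and $q_i=\xi_i+\theta\langle u_i,Z_i\wout\rangle/r$. At the maximizer,
\[
Z_iA=\alpha L_2r^2\,u_i\big(\partial_{p_i}H\,\win+\theta\,\partial_{q_i}H\,\wout\big)^\top .
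\]
Thus $\|Z_i\|_F=\cO(\alpha L_2r^2/\mu)\le r/6$ for small $\alpha$, and
\begin{align}
|p_i-\xi_i|\le\tfrac12,\qquad|q_i-\xi_i|\le\tfrac12. \label{eq:close}
\end{align}
At this point $\|Y_i\win\|$ and $\|Y_i\wout\|$ are at most $\alpha R/2+r/6<R$, so $f=\widetilde f$ nearby. By concavity, it is also the maximizer of $f(x,\cdot)$. Hence $\Phi(x)$ is the maximum of \eqref{eq:square} over $Z$, and
\[
\Big|\Phi(x)-\frac{\alpha\sigma^2\kappa L_2r}{40}\|x\|^2\Big|\le\pi\alpha L_2r^3K\le\frac\Delta2 .
\]
This gives the gap bound and bounded sublevel sets. Also $\|y^*(0)\|\le\|\nabla_2f(0,0)\|/\mu=\alpha L_2r^2/\mu\le L_1/L_2$, which completes item 3.

\emph{The gradient.} Differentiating \eqref{eq:square} in $x_i$ at the maximizing $Z$ gives
\[
\nabla_{x_i}\Phi=9\epsilon\Big(\frac{\sigma\sqrt\kappa}{20r}\,x_i-\gamma_i\,D\psi(\sqrt\kappa x_i)u_i\Big),\qquad\gamma_i:=-\partial_{p_i}H-\partial_{q_i}H=\cO(1).
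\]
Suppose that $|\xi_K|<\frac12$. By \eqref{eq:close}, there is a smallest $j\ge1$ with $|q_j|<1$. Then $|q_{j-1}|\ge1$, $|\xi_j|\le\frac32$ and $|p_j|\le2$, so $\gamma_j\ge\frac15$ by \eqref{eq:push}. If $\|\sqrt\kappa x_j\|<R$, then
\[
\langle u_j,\nabla_{x_j}\Phi\rangle=9\epsilon\Big(\frac{\xi_j}{20}-\gamma_j\Big)\le-\frac{9\epsilon}8 .
\]
Otherwise \eqref{eq:ratio} gives $\|\nabla_{x_j}\Phi\|\ge9\epsilon(\sigma\kappa^{3/2}/20-\cO(1))>\epsilon$ for large $\kappa$.
\end{proof}

\section{Proofs of Proposition~\ref{prop:delay} and Theorem~\ref{thm:lower}}\label{app:delay}

We analyze an auxiliary run in which the hidden vectors are disclosed at fixed times. We then show that it agrees with the actual run with high probability.

\begin{proof}[Proof of Proposition~\ref{prop:delay}]
Let $f^{[i]}$ be \eqref{eq:hard} with only the first $i$ summands of $H$ kept. It does not depend on $u_{i+1},\dots,u_K$ or on $q_i,\dots,q_K$. In the auxiliary run, the observation at $y^l$ and the vector $g^l$ are computed from $f^{[i(l)]}$, where $i(l):=\lfloor l/\tau\rfloor+1\le K-1$. We extend the algorithm's rules to inconsistent observations by any admissible choice of coefficients.

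\emph{The good event.} Put $l_i:=(i-1)\tau$. Let $V_i\subseteq\RR^d$ be spanned by the columns of the $i$-th blocks of all $g^l$ with $l<l_i$. For $i=K$, add the output block $\widehat x_K$ to this span. Then $\dim V_i\le3hK\tau$, and $V_i$ is determined by the seed and $u_1,\dots,u_{i-1}$. So the orthogonal projection of $u_i$ onto $V_i$ has expected squared norm at most $3hK\tau/d$.

Let $\delta:=r/(24R\sqrt h)$ and $d\ge30hK^2\tau/\delta^2$. By Markov's inequality and a union bound, with probability at least $9/10$ all $K$ projections have norm at most $\delta$. Assume this event. Since $\psi(v)$ is a multiple of $v$,
\begin{align}
|\langle u_i,\psi(v)\rangle|\le2R\delta\le r/12\qquad\text{for all }v\in V_i. \label{eq:orth}
\end{align}
In particular, the auxiliary output has $|\xi_K(\widehat x)|<\frac12$. We claim that, for all iterates of the auxiliary run,
\begin{align}
|q_i(y^l)|<\tfrac12\qquad\text{whenever }l<i\tau. \label{eq:claim}
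\end{align}
Given \eqref{eq:claim}, the summands omitted from $f^{[i(l)]}$ vanish in a neighborhood of $\RR^m\times\{y^l\}$. By induction on $l$, the actual and auxiliary runs then coincide, which proves the proposition.

To prove \eqref{eq:claim}, fix $i$. For $l<i\tau$, the function $f^{[i(l)]}$ does not involve $q_i$. So the $i$-th block of $g^l$ has the form
\begin{align}
-Y_i^lA+U^l\win^\top,\qquad\|U^l\|=\cO(\alpha\mu R+\alpha L_2r^2)\le\mu R, \label{eq:force}
\end{align}
for small $\alpha$, whatever $x^l$ is. For $l\le l_i$, all columns of $Y_i^l$ lie in $V_i$.

\emph{Case 1: $\tau=h$.} This argument applies to both classes. The matrix $A$ is tridiagonal, and $\win$ is supported on the first $h$ coordinates. By \eqref{eq:force} and induction on $s\le\tau$, every column of $Y_i^l$ with index greater than $h+s$ lies in $V_i$, for all $l\le l_i+s$. Hence $Y_i^l\wout\in V_i$ for $l<i\tau$, and \eqref{eq:orth} gives $|q_i|\le\frac14$.

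\emph{Case 2: the algorithm is plain and $\tau\le h^2/(2\Lambda)$.} By \eqref{eq:force}, $Y_i^{l+1}$ is a convex combination of matrices
\begin{align}
Y_i^j(I-\eta A)+\eta U^j\win^\top,\qquad j\le l,\quad0\le\eta\le2/L_1. \label{eq:heat}
\end{align}
Since $\|I-\eta A\|\le1-2\eta\mu$, induction gives $\|Y_i^l\|_F\le R$ for $l\le i\tau$. Let $v^l:=(Y_i^l)^\top u_i\in\RR^{3h}$. Then $\|v^l\|_\infty\le\delta R$ for $l\le l_i$.

Set $\vartheta:=h/\tau$ and define the barrier
\[
\omega_j:=\frac{\cosh\big(\vartheta(3h+\frac12-j)\big)}{\cosh\big(\vartheta(2h+\frac12)\big)},\qquad j=1,\dots,3h .
\]
It satisfies $\omega_j\ge1$ for $j\le h$ and $\omega_j\le2e^{-\vartheta h}$ for $j>2h$. Also $(\mathcal L\omega)_1\ge0$, and $(\mathcal L\omega)_j=-2(\cosh\vartheta-1)\omega_j$ for $1<j\le3h$. The case $j=3h$ holds because the formula for $\omega$ gives $\omega_{3h+1}=\omega_{3h}$. Entrywise, therefore,
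\[
(I-\eta A)\omega\le(\cosh\vartheta)\,\omega\le e^{\vartheta^2/2}\omega,\qquad |\eta\langle u_i,U^j\rangle|\,\win\le\frac{2R}{\kappa\sqrt h}\,\omega .
\]
By Lemma~\ref{lem:path}, $I-\eta A$ preserves entrywise inequalities and $(I-\eta A)\mathbf 1\le\mathbf 1$. Induction on $s\le\tau$ using \eqref{eq:heat} now gives, entrywise,
\[
|v^l|\le\delta R\,\mathbf 1+\frac{2Rs}{\kappa\sqrt h}\,e^{s\vartheta^2/2}\,\omega\qquad\text{for all }l\le l_i+s .
\]
Take $s=\tau$. We have $\tau\le\kappa/576$, and $e^{-h^2/(2\tau)}\le e^{-\Lambda}\le r/R$ by \eqref{eq:ratio}. Hence
\[
|\langle v^l,\wout\rangle|\le\sqrt h\,\delta R+\frac{4R\tau}{\kappa}\,e^{-h^2/(2\tau)}\le\frac r{24}+\frac r{144}.
\]
Since $0\le\chi\le1$ and $\theta\le3$, we get $|q_i(y^l)|\le3|\langle v^l,\wout\rangle|/r<\frac12$. This proves \eqref{eq:claim}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
With $\alpha$ fixed, \eqref{eq:scales} gives $\Delta/(2\pi\alpha L_2r^3)=\Theta(\cT)$. For large $c_1$ we therefore have $K\ge2$ and $K-1=\Omega(\cT)$. Also $\tau=\Omega(\sqrt\kappa)$ for momentum algorithms and $\tau=\Omega(\sqrt\kappa+\kappa/\Lambda)$ for plain algorithms. For small $c_0$, the stated budgets are less than $(K-1)\tau$. A run that stops early can be padded with idle steps.

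Propositions~\ref{prop:geom} and~\ref{prop:delay} give $\|\nabla\Phi(\widehat x)\|>\epsilon$ with probability at least $9/10$ over the $u_i$ and the seed. By averaging, some fixed choice of the $u_i$ has this failure probability over the seed alone.
\end{proof}

\section{Proof of Lemma~\ref{lem:steer}}

In round $t$ we cancel, approximately, the errors left by the previous $2^{\nu(t)}-1$ moves. We replace them and the error of the new move by a single Chebyshev residual of relative size at most $4^{-\nu(t)}$.

\begin{proof}
The bound $n_t\ge kt$ is immediate, and $n_t=k\sum_{j\ge0}(2j+1)\lfloor t/2^j\rfloor\le6kt$.

\emph{Two families of polynomials.} Let $\|\cdot\|_1$ denote the sum of the absolute values of the coefficients of a polynomial. This norm is submultiplicative. The Chebyshev polynomials $\mathsf T_i$ satisfy $\|\mathsf T_i\|_1\le3^i$ by their recurrence, and $\mathsf T_i(w)\ge w^i$ for $w\ge1$. For $j\ge0$ let
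\[
\mathsf r_j(w):=\frac{\mathsf T_k\big(\theta_jw^{(j+1)^2}\big)}{\mathsf T_k(\theta_j)},\qquad\theta_j:=e^{(j+1)^2/k^2}.
\]
Then $\mathsf r_j(1)=1$, $\deg\mathsf r_j=k(j+1)^2$ and $\|\mathsf r_j\|_1\le3^k$. Since $\theta_j\ge\cosh(\sqrt2(j+1)/k)$ and $e^{\sqrt2}>4$, we have $\mathsf T_k(\theta_j)\ge\cosh(\sqrt2(j+1))\ge2\cdot4^j$. On the spectrum of $W$, the argument in the numerator lies in $[0,1]$. Hence
\begin{align}
\|\mathsf r_j(W)\|\le\tfrac12\,4^{-j}. \label{eq:res}
\end{align}

Next, let $S_a$ be a sum of $a$ independent uniform signs. Then $w^a=\mathbb E\,\mathsf T_{|S_a|}(w)$, as one sees by taking $w$ to be a cosine. Define
\[
\mathsf p_a(w):=\mathbb E\big[\mathsf T_{|S_a|}(w)\,\mathbf 1\{|S_a|\le k\}\big]+\mathbb P(|S_a|>k).
\]
Then $\mathsf p_a(1)=1$, $\deg\mathsf p_a\le k$, $\|\mathsf p_a\|_1\le3^k$, and
\begin{align}
\|W^a-\mathsf p_a(W)\|\le2\,\mathbb P(|S_a|>k)\le2a/k^2. \label{eq:mono}
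\end{align}

\emph{What one round can do.} Round $t$ consists of the $N_t:=k(\nu(t)+1)^2$ indices $n_{t-1}\le l<n_t$. Write its inputs as $\sum_ia_{l,i}d_i=d_1+\dots+d_t-c_l$, with corrections $c_l$ to be chosen. The error $e_t:=d_1+\dots+d_t-v_{n_t}$ satisfies $e_0=0$ and
\begin{align}
e_t=W^{N_t}(e_{t-1}+d_t)+\sum_{l=n_{t-1}}^{n_t-1}W^{n_t-1-l}(I-W)c_l . \label{eq:round}
\end{align}
Suppose that $\mathsf q(1)=0$ and $\deg\mathsf q\le N_t$. Then $\mathsf q(w)=(1-w)\sum_{j<N_t}\widehat{\mathsf q}_jw^j$, where the $\widehat{\mathsf q}_j$ are partial sums of the coefficients of $\mathsf q$. Thus $|\widehat{\mathsf q}_j|\le\|\mathsf q\|_1$. For any vector $D$, adding $\widehat{\mathsf q}_{n_t-1-l}D$ to each $c_l$ adds $\mathsf q(W)D$ to \eqref{eq:round}.

\emph{The schedule.} Let $D_t:=\sum_{t-2^{\nu(t)}<i\le t}d_i$ and $i^+:=i+2^{\nu(i)}$. The indices $i$ with $i^+=t$ are $i=t-2^j$ for $0\le j<\nu(t)$, and they have $\nu(i)=j$. Hence
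\[
D_t=d_t+\sum_{i:\,i^+=t}D_i,
\]
where the terms on the right involve disjoint sets of moves. In round $t$, use the corrections given by the pairs
\[
(\mathsf q,D)=\big(\mathsf r_{\nu(t)}-w^{N_t},\ d_t\big)\qquad\text{and}\qquad(\mathsf q,D)=\big(\mathsf r_{\nu(t)}-\mathsf p_{n_t-n_i}\mathsf r_{\nu(i)},\ D_i\big)\quad\text{for }i^+=t .
\]
Each $\mathsf q$ vanishes at $1$ and has $\|\mathsf q\|_1\le2\cdot9^k$. Its degree is at most $N_t$, because $k+k(\nu(i)+1)^2\le k+k\nu(t)^2\le N_t$. This defines the numbers $a_{l,i}$. Each of $d_1,\dots,d_t$ occurs in at most one pair, and later moves do not occur at all. Item 1 follows.

\emph{The error.} Put $E_i:=\mathsf r_{\nu(i)}(W)D_i$. By \eqref{eq:res}, $\|E_i\|\le2^{-\nu(i)-1}$. Equation \eqref{eq:round} becomes
\[
e_t=W^{N_t}e_{t-1}+E_t-\sum_{i:\,i^+=t}\mathsf p_{n_t-n_i}(W)E_i .
\]
Unrolling this recursion, with $m_i:=n_{i^+}-n_i$, gives
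\[
e_t=\sum_{i:\,i\le t<i^+}W^{n_t-n_i}E_i+\sum_{i:\,i^+\le t}W^{n_t-n_{i^+}}\big(W^{m_i}-\mathsf p_{m_i}(W)\big)E_i .
\]
For each $j$, the intervals $[i,i^+)$ with $\nu(i)=j$ are disjoint. So the first sum has at most one term with $\nu(i)=j$. In the second sum, the $m_i$ with $\nu(i)=j$ add up to at most $n_k\le6k^2$. By \eqref{eq:mono},
\[
\|e_t\|\le\sum_{j\ge0}2^{-j-1}(1+12)=13. \qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:track}}

For the plain version, we compare each block of $k$ outer iterations with its linearization. The numbers $a_{l,i}$ do not depend on $f$, so the analysis may linearize at a point that the algorithm does not know.

\begin{proof}
Ascending at a fixed $x$ contracts the distance to $y^*(x)$ by $1-1/\kappa$. So the warm start gives $\|y_0-y^*(x_0)\|\le r$.

\emph{Momentum version.} Starting at distance $D$ from the optimum, $N$ steps of Nesterov's method leave an objective gap of at most $2L_1D^2/(N+1)^2$ \cite[Theorem 4.4]{fista}. By strong concavity, the distance is then at most $2\sqrt\kappa D/(N+1)\le D/2$. By Lemma~\ref{lem:model} and induction, $\|y_{t+1}-y^*(x_{t+1})\|\le(73r+2r)/2\le73r$.

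\emph{Plain version.} Let $k\mid t_0$ and suppose that $\|y_{t_0}-y^*(x_{t_0})\|\le45r$. We show that this distance is at most $73r$ at times $t_0+1,\dots,t_0+k$ and at most $45r$ at time $t_0+k$, whenever these iterates exist. The proposition then follows by induction.

Translate coordinates so that $(x_{t_0},y^*(x_{t_0}))$ is the origin, and let $\bar C,\bar J$ be the matrices $C,J$ there. Put $P:=I-\bar C/L_1$. Then $0\preceq P\preceq(1-1/\kappa)I$, so $W:=P^b$ satisfies $0\preceq W\preceq e^{-1/k^2}I$. Let $\Gamma:=27^k\ge3k\,9^k$, and let $\mathcal B$ be the ball of radius $5\Gamma r$ about the origin. By \eqref{eq:small},
\begin{align}
\|\nabla_2f(x,y)-\bar C(\bar Jx-y)\|\le\frac{L_2}{2}(5\Gamma r)^2\le\mu r\qquad\text{for }(x,y)\in\mathcal B. \label{eq:lin}
\end{align}

Let $d_i:=\bar Js_{t_0+i}$. If the step $s=s_{t_0+i}$ was computed at a point $z\in\mathcal B$, then $\|d_i\|\le2r$. Indeed, with $J$ taken at $z$, the vector $\bar C(\bar J-J)s$ is the $y$-block of $(\nabla^2f(0)-\nabla^2f(z))(s,Js)$. Therefore $\|(\bar J-J)s\|\le5\Gamma L_2r^2/\mu\le r$, while $\|Js\|\le r$.

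Alongside each ascent step at a point $x'$, update a vector $v$, initially $0$, by
\[
v\leftarrow Pv+(I-P)\bar Jx' .
\]
We show by induction over ascent steps that all pairs $(x',y)$ and all outer iterates of this block lie in $\mathcal B$. Suppose that this holds so far. Then every $d_i$ used so far has norm at most $2r$.

We can write $v=\sum_i\varphi_i(P)d_i$, where each $\varphi_i(w)$ is a combination of the polynomials $(1-w)w^j$, $j\ge0$, with coefficients of size at most $3\cdot9^k$. Thus $|\varphi_i|\le3\cdot9^k$ on $[0,1]$, and $\|v\|\le2\Gamma r$. By \eqref{eq:lin}, one ascent step maps $y-v$ to $P(y-v)$ plus a vector of norm at most $r/\kappa$. After $j$ steps, therefore,
\begin{align}
\|y-v\|\le45r\,e^{-j/\kappa}+r. \label{eq:dev}
\end{align}
Every $x'$ and every $x_t$ of the block has norm at most $\Gamma r$. So the next point has norm at most $3\Gamma r+46r\le5\Gamma r$, which completes the induction.

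Sampled every $b$ steps, $v$ follows the recursion of Lemma~\ref{lem:steer}. Apply that lemma to the vectors $d_i/(2r)$, with the moves not yet made set to zero. At each outer iterate it gives $\|v-\bar Jx_t\|\le26r$. The point $(x_t,\bar Jx_t)$ has norm at most $3kr$ and so lies in $\mathcal B$. By \eqref{eq:lin} and strong concavity, $\|\bar Jx_t-y^*(x_t)\|\le r$. Combining these bounds with \eqref{eq:dev},
\[
\|y_t-y^*(x_t)\|\le45r\,e^{-j/\kappa}+28r\le73r .
\]
At $t=t_0+k$ we have $j=n_kb\ge k^2b\ge\kappa$, and the bound is at most $(45/e+28)r<45r$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Consider an iteration that does not enter the final phase. There $\lambda>10^6L_2r$, so \eqref{eq:kkt} gives
\[
\phi(s_{t+1})=-\tfrac12s_{t+1}^\top(G+\lambda M)s_{t+1}-\tfrac12\lambda r^2\le-5\cdot10^5L_2r^3 .
\]
By Proposition~\ref{prop:track} and Lemma~\ref{lem:model}, $\Phi(x_{t+1})\le\Phi(x_t)-3\cdot10^5L_2r^3$. The number $T$ of such iterations is therefore at most $\Delta/(3\cdot10^5L_2r^3)=\cO(\cT)$, and the algorithm evaluates $T+1$ Hessians. By Lemma~\ref{lem:final}, its output is an $\epsilon$-approximate local minimax point.

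In the plain version, Lemma~\ref{lem:steer} bounds the number of ascent steps in these iterations by
\[
6kTb\le6T\Big(\frac\kappa k+k\Big)\le\frac{12T\kappa}{k}\le12T\max\Big\{2\sqrt\kappa,\ \frac{60\kappa}{\Lambda}\Big\}.
\]
In the momentum version the number is $T\lceil4\sqrt\kappa\rceil$. Finally, $L_1/(L_2r)=10^7\kappa^{1/4}e^{\Lambda/2}$ and $r/\zeta=\kappa L_1/(L_2r)$. Since $\Lambda\ge2\ln\kappa>1$, the warm start and the final phase together take $\cO(\kappa\Lambda)$ ascent steps.
\end{proof}

\end{document}
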